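# Playing the Field: Request Shape and the Gain of Linear Codes of Unbounded Redundancy in DNA Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given enough redundancy, a DNA pool holding $m$ files of $k$ strands each can be decoded in full from about $mk$ random reads. A user who wants only $a\ge2$ files may hope to save a fraction of these reads. We ask how this fraction depends on *which* sets of $a$ files can be requested. We assume noiseless uniform sampling, allow linear codes of any length over any finite field, and let $m\to\infty$ before $ak\to\infty$. For a uniformly random cyclic range of consecutive files, the optimal fraction is $(1+o(1))\pi^2/(24(a-1)^2k^2)$. For the worst range, we determine it asymptotically within a factor $\pi^2/6$. The fraction is $\exp(-\Theta((ak)^{2/3}))$ for squares in a periodic two-dimensional array of files, $\exp(-\Theta(ak))$ for cubes in any fixed higher dimension, and $\exp(-k(a-1-\ln a)+O(\ln ak))$ for arbitrary sets. The proofs compare the best linear code with a random assignment problem.

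## I. Introduction

DNA is an attractive archival medium because it is compact and long-lived. Data is written by synthesizing short strands, which are kept unordered in a container, and is read by sequencing strands drawn at random. Sequencing is slow and expensive. The *coverage depth problem* [2] therefore asks how far coding can reduce the number of reads.

Abraham, Gabrys and Yaakobi [1] posed this problem for a container with $m$ files of $k$ strands, of which the user requests $a$. They measure a code by its worst case over all sets of $a$ files. Requests to an archive often have more structure, such as consecutive segments of a recording or a square region of a tiled image. We ask whether this structure matters when the number of requested files stays the same.

Our benchmark is a long global MDS code, which serves every request with about $mk$ reads. The *gain* of a family of requests is the largest fraction of these reads that linear codes of unrestricted length and field size can save in expectation. For $a\ge 2$, with $m\to\infty$ first and then $ak\to\infty$, we obtain the following.

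| Requested sets of $a$ files | Gain |
|---|---|
| Ranges, on average | $(1+o(1))\,\dfrac{\pi^2}{24(a-1)^2k^2}$ |
| Ranges, worst case | $\Theta\big((ak)^{-2}\big)$ |
| Squares in dimension 2 | $\exp\big(-\Theta((ak)^{2/3})\big)$ |
| Cubes in fixed dimension $d\ge3$ | $\exp(-\Theta(ak))$ |
| All sets | $\exp\big(-k(a-1-\ln a)+O(\ln ak)\big)$ |

The last three rows hold both on average and in the worst case. The last row concerns the quantity defined in [1], minimized over the code length. Our converse bounds hold for every length and field, while the constructions use long codes over large fields.

Coverage depth is usually compared with coupon collecting. Here the useful comparison is with load balancing. Regard each of about $mk$ random requests as a token that may be placed in any one of its files, and let each file hold $k$ tokens. If an optimal placement leaves a fraction $\delta_1$ of the places empty, then the average gain lies between $\delta_1^2-o(1)$ and $2\delta_1$. The exact constant for ranges requires a finer converse and a scheme in which some files unlock further strands at scheduled times.

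Section II gives the model and earlier work. Sections III and IV prove the two sides of the comparison. Section V treats ranges, and Section VI treats boxes and arbitrary sets. Section VII compares the results, and Section VIII lists open problems.

## II. Definitions, Problem Statement, Related Work

### A. Definitions

Let $[m]=\{1,\dots,m\}$ and $K=mk$. Each strand is one symbol of a finite field $\mathbb F$. Write $\mathbb F^K=U_1\oplus\dots\oplus U_m$, where $U_i$ is spanned by the $k$ unit vectors of file $i$, and put $U_F=\bigoplus_{i\in F}U_i$.

An $[mn,mk]$ linear code $\mathcal C$ is given by a $K\times mn$ generator matrix of rank $K$. Reads are independent, and each returns a uniformly random encoded strand and its index without error. Let $\nu_F(\mathcal C)$ be the number of reads until the corresponding columns span a space containing $U_F$.

We often let reads arrive as a Poisson process of rate $\Lambda$. If $\tau_F$ is the time at which $F$ is recovered, then $\mathbb E\nu_F=\Lambda\,\mathbb E\tau_F$.

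A *request family* $\mathcal F$ is a nonempty collection of nonempty subsets of $[m]$. It is *transitive* if the permutations of $[m]$ preserving $\mathcal F$ act transitively on $\mathcal F$. We study three transitive families.

- $\mathcal R_a$ consists of the ranges $\{i,\dots,i+a-1\}$ in $\mathbb Z_m$.
- $\mathcal B_{d,b}$ consists of the translates of $[b]^d$ in $\mathbb Z_h^d$. Here $m=h^d$ and $a=b^d$.
- $\mathcal A_a$ consists of all $a$-subsets of $[m]$.

**Definition 1.** At *load* $\lambda$, draw a Poisson number of *tokens* with mean $\lambda K$, each an independent uniform member of $\mathcal F$. An *assignment* places some of the tokens, each in one of its own files, with at most $k$ tokens per file. Let $K\rho(\lambda)$ be the expected size of a largest assignment. The *deficiency* is
$$\delta(\lambda)=\min\{\lambda,1\}-\rho(\lambda)\ge0,\qquad \delta_1=\delta(1).$$

### B. Problem Statement

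Define
$$T^{\mathcal C}_{\max}(\mathcal F)=\max_{F\in\mathcal F}\mathbb E\nu_F(\mathcal C),\qquad T^{\mathcal C}_{\rm avg}(\mathcal F)=\frac1{|\mathcal F|}\sum_{F\in\mathcal F}\mathbb E\nu_F(\mathcal C).$$

**Problem 1.** Given $k$ and $\mathcal F$, estimate the gains
$$g_{\max}(\mathcal F)=1-\inf_{\mathcal C}\frac{T^{\mathcal C}_{\max}(\mathcal F)}K,\qquad g_{\rm avg}(\mathcal F)=1-\inf_{\mathcal C}\frac{T^{\mathcal C}_{\rm avg}(\mathcal F)}K,$$
where the infima run over all $n$, all finite fields and all $[mn,mk]$ linear codes.

**Problem 2.** For $\mathcal R_a$, $\mathcal B_{d,b}$ and $\mathcal A_a$ with $m\to\infty$, determine how the gains decay with $a$ and $k$.

Global MDS codes with $n\to\infty$ show that $0\le g_{\max}\le g_{\rm avg}$. In the notation of [1], with the field unrestricted,
$$\inf_nT(n,k;m,a)=mk\,(1-g_{\max}(\mathcal A_a)).$$

### C. Previous Results

Local, global and partial MDS (PMDS) schemes are analyzed in [1]. The counting argument behind the lower bounds there leaves room for a gain of about $1/(a+1)$, for every $k$.

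Much later work concerns $a=k=1$ [3]–[5]. Hofmeister, Bitar and Yaakobi [6] achieve about $0.7869K$ reads and prove an asymptotic lower bound of $\pi K/4$ for binary fully symmetric codes under peeling. Bar-Lev, Elishco and Gabrys [7] extend that bound to optimal decoding of symmetric ensembles with bounded column weight. Bar-Lev [8], [9] studies trade-offs among the retrieval times of individual files.

The closest work concerns sets of symbols, that is, $\mathcal A_a$ with $k=1$. Gruica, Petrillo and Zullo [10] study this problem in finite dimension. Section VI of [6] gives bounds and numerical values for fully symmetric codes under peeling, and observes that the gain falls quickly with $a$. To our knowledge, the rate of decay over all linear codes has not been determined, and ranges and boxes have not been considered.

We borrow several tools and ideas. Concavity of the Poissonized rank of a matroid is due to Dughmi, Roughgarden and Yan [11]. Edmonds [12] identified generic rank with matching size. Queues have been used to analyze random band matrices [13], and decoding different files at scheduled times goes back to priority encoding [14]. Section VI uses classical geometric matching theorems [15]–[19]. The planar exponent in those theorems also governs the correlation length of the random-field Ising model [20].

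## III. Random Access Expectation for a General Request Family

### A. Generic Strands

Extend $\mathbb F$ to the field of rational functions in countably many indeterminates. This does not change ranks. A *type* is either a vector $v\in\mathbb F^K$ or a nonempty set $S\subseteq[m]$. A sample of type $v$ is $v$ itself. A sample of type $S$ has previously unused indeterminates in the coordinates of $U_S$, and zeros elsewhere.

A new sample of type $S$ lies in the span $V$ of earlier samples if and only if $U_S\subseteq V$, because the linear equations defining $V$ do not involve the new indeterminates. Moreover, the rank of a collection of samples of set types equals the size of a largest assignment of those sets [12].

**Lemma 1.** Fix finitely many types. Independently for each type $\alpha$, draw a Poisson number of samples with mean $x_\alpha$. Let $V$ be their span and $R(x)=\mathbb E\dim V$. Then:

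1. $\partial_\alpha R$ is the probability that a new sample of type $\alpha$ lies outside $V$.
2. $R$ is concave.
3. $\operatorname{Var}(\dim V)\le\sum_\alpha x_\alpha$.

*Proof.* The dimension is a bounded function of the sample counts. Differentiating a Poisson expectation gives the expected forward difference, which proves part 1.

For part 2 we follow [11]. Given $V$, write $\alpha\sim\beta$ if two separately drawn new samples of these types are nonzero and parallel modulo $V$. The second difference of the dimension is $-1$ in that case and $0$ otherwise. Hence $\partial_\alpha\partial_\beta R=-\Pr[\alpha\sim\beta]$. The relation is symmetric and transitive, so its indicator matrix is a direct sum of all-ones blocks and a zero block. Such a matrix is positive semidefinite, so the Hessian of $R$ is negative semidefinite.

Part 3 is the Efron–Stein inequality, since one sample changes the dimension by at most one. ∎

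Apply the lemma to the types $F\in\mathcal F$, each with mean $\lambda K/|\mathcal F|$. Then $R=K\rho(\lambda)$. Thus $\rho$ is concave, $\rho(0)=0$, and
$$\rho'(\lambda)=\frac1{|\mathcal F|}\sum_{F\in\mathcal F}\Pr[U_F\not\subseteq V]\in[0,1].\tag{1}$$

A *design* gives positive Poisson arrival rates to finitely many set types, one of which is $[m]$. Every read of a design is a new sample. The next lemma lets us use designs in place of codes.

**Lemma 2.** For every design and $\varepsilon>0$ there is an $n$ with the following property. Over every sufficiently large finite field, some $[mn,mk]$ code has $\mathbb E\nu_F$ within $\varepsilon$ of the design's value, for all $F$.

*Proof.* Let $G$ consist of $mn$ samples whose type frequencies tend to those of the design as $n\to\infty$. Over a large enough field, we can substitute values for the indeterminates so that no nonzero minor of $[I\,|\,G]$ vanishes. This preserves the recovery sets.

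For fixed $j$, the first $j$ reads are distinct columns with probability tending to one. Hence $\Pr[\nu_F>j]$ tends to its value for the design.

Let $p$ be the frequency of type $[m]$. While the span is proper, fewer than $K$ columns of that type have been read, and any other one enlarges the span. For large $n$, therefore, $\nu_F$ is stochastically dominated by a sum of $K$ geometric variables with parameter $p/2$. Dominated convergence completes the proof. ∎

### B. The Overlapping PMDS Scheme

This scheme mixes strands supported on single requests with global strands. It adapts the PMDS idea of [1] to overlapping requests.

**Theorem 1.** For every request family, every $1\le\lambda\le2$ and $\gamma=\delta(\lambda)$,
$$g_{\rm avg}(\mathcal F)\ge\frac{\gamma(\lambda-1+\gamma)}{\lambda}-\frac3{\gamma\sqrt K}.$$
If $\mathcal F$ is transitive, the same bound holds for $g_{\max}(\mathcal F)$.

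*Proof.* We have $\gamma=1-\rho(\lambda)>0$, since there may be no tokens at all. Give each $F\in\mathcal F$ rate $\lambda K/|\mathcal F|$, and add global reads, of type $[m]$, at rate $\gamma K$.

- **Before time 1.** Ignoring the global reads and using (1), the average of $\mathbb E\min\{\tau_F,1\}$ over $F$ is at most $\int_0^1\rho'(\lambda t)\,dt=(1-\gamma)/\lambda$.
- **After time 1.** The rank at time 1 is $\min\{K,Y\}$, where $Y$ is the rank of the request reads plus the number of global reads. We have $\mathbb EY=K$ and $\operatorname{Var}Y\le3K$, so $\mathbb E(K-Y)_+\le\sqrt{3K}/2$. Global reads supply the missing dimensions in expected time at most $\sqrt{3K}/(2\gamma K)$.
- **The expectation.** The total rate is $(\lambda+\gamma)K\le3K$. Hence
$$\frac{T_{\rm avg}}K\le\frac{(\lambda+\gamma)(1-\gamma)}\lambda+\frac3{\gamma\sqrt K}.$$

For a transitive family, all requests have the same expectation under this design. Lemma 2 now gives both claims. ∎

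## IV. Lower Bounds

The same assignment problem limits every linear code. Put
$$\Delta=\int_0^\infty\frac{\delta(s^2)}{s^2}\,ds.$$

**Theorem 2.** For every request family and every $[mn,mk]$ linear code over any finite field,
$$T^{\mathcal C}_{\rm avg}(\mathcal F)\ge K(1-\Delta/2)^2.$$
Consequently $g_{\rm avg}(\mathcal F)\le\Delta\le2\delta_1$.

*Proof.* Let reads arrive at rate $K$. Let $Kr(t)$ be their expected rank at time $t$, and let $q(t)$ be the average of $\Pr[\tau_F>t]$ over $F$. Then $\int_0^\infty q(t)\,dt=T^{\mathcal C}_{\rm avg}/K$.

Apply Lemma 1 with the columns of the code and the sets of $\mathcal F$ as types. Let $x$ give mean $tK/(mn)$ to each column and zero to each set. Let $y$ give zero to each column and mean $\lambda K/|\mathcal F|$ to each set. Concavity gives $R(y)\le R(x)+\nabla R(x)\cdot(y-x)$, that is,
$$\rho(\lambda)\le r(t)-tr'(t)+\lambda q(t).\tag{2}$$

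Since $0\le r(t)\le\min\{t,1\}$,
$$\int_0^\infty\frac{r(t)-tr'(t)}{t^2}\,dt=\Big[-\frac{r(t)}t\Big]_0^\infty\le1.$$
Also, $\int_0^\infty\rho(s^2)s^{-2}ds=2-\Delta>0$. Put $\lambda=c^2t^2$ in (2), divide by $t^2$ and integrate. This gives
$$c(2-\Delta)\le1+c^2\,T^{\mathcal C}_{\rm avg}/K.$$
The choice $c=2/(2-\Delta)$ proves the first claim, and hence $g_{\rm avg}\le\Delta$.

Finally, concavity of $\rho$ gives $\delta(\lambda)\le\lambda\delta_1$ for $\lambda\le1$. Monotonicity gives $\delta(\lambda)\le\delta_1$ for $\lambda\ge1$. Therefore $\Delta\le2\delta_1$. ∎

The choice $\lambda=c^2t^2$ plays the role of the Cauchy–Schwarz step in [6], [7]. As a check, $a=k=1$ gives $\rho(\lambda)=1-e^{-\lambda}$ and returns their constant $\pi/4$.

**Corollary 1.** For every transitive request family,
$$\delta_1^2-3K^{-1/3}\le g_{\max}\le g_{\rm avg}\le2\delta_1.$$
The two outer bounds hold for $g_{\rm avg}$ without transitivity.

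*Proof.* The upper bound is Theorem 2. If $\delta_1\ge K^{-1/6}$, apply Theorem 1 with $\lambda=1$. Otherwise the left side is negative. ∎

## V. Random Access Expectation for Ranges

Throughout this section $a\ge2$ and $w=(a-1)k$. The limit $w\to\infty$ may be taken along any sequence of pairs $(a,k)$.

**Theorem 3.** As $w\to\infty$, both $\liminf_{m\to\infty}g_{\rm avg}(\mathcal R_a)$ and $\limsup_{m\to\infty}g_{\rm avg}(\mathcal R_a)$ equal
$$(1+o(1))\frac{\pi^2}{24w^2}.$$
Moreover,
$$\frac{1-o(1)}{4w^2}\le\liminf_{m\to\infty}g_{\max}(\mathcal R_a)\le\limsup_{m\to\infty}g_{\max}(\mathcal R_a)\le\frac{\pi^2+o(1)}{24w^2}.$$

We first evaluate the deficiency and then construct the scheme that attains the constant.

### A. The Assignment Problem as a Markov Chain

**Lemma 3.** For $\mathcal R_a$, the functions $\rho$ and $\delta$ converge pointwise as $m\to\infty$. Denote their limits by $\bar\rho$ and $\bar\delta$. Then $\bar\rho$ is smooth on $(0,\infty)$, and for every real $x$,
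$$w\,\bar\delta(e^{x/w})\,e^{-x/(2w)}\le e^{-|x|/2},\tag{3}$$
$$\lim_{w\to\infty}w\,\bar\delta(e^{x/w})=\varphi(x):=\frac{|x|}{e^{2|x|}-1},\tag{4}$$
where $\varphi(0)=1/2$.

*Proof.* Delete the tokens that wrap around the cycle. Their expected number does not depend on $m$. Now scan the files in order. At file $i$, admit tokens whose range starts at $i$ until $ak$ tokens are waiting, and discard the rest. Then place the $k$ oldest waiting tokens in file $i$, or all of them if there are fewer. Every admitted token is placed within its range.

- **States and transitions.** Let $Q_i\in\{0,\dots,w\}$ be the number of tokens waiting after step $i$, with $Q_0=0$. Let $X_i+k$ be the number starting at $i$. For $i\le m-a+1$ these numbers are independent and Poisson with mean $\lambda k$. The numbers of discarded tokens and of empty places at step $i$ are
$$L_i=(Q_{i-1}+X_i-w)_+,\qquad I_i=(-Q_{i-1}-X_i)_+,$$
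and $Q_i=Q_{i-1}+X_i-L_i+I_i$.

- **Optimality.** Assignable sets of tokens form a transversal matroid, so it suffices to show that the admitted set is maximal. Suppose a token is discarded at step $i$, and let $j<i$ be the last index with $Q_j=0$. Exactly $k(i-j)+w$ admitted tokens start in $\{j+1,\dots,i\}$. Their ranges, and that of the discarded token, lie in $\{j+1,\dots,i+a-1\}$. These files have exactly $k(i-j)+w$ places, so the discarded token cannot be added.

- **The expectation.** The chain is finite and irreducible, and its stationary law depends smoothly on $\lambda>0$. Write $X,L,I$ for the variables of one stationary step. Then
$$\bar\rho(\lambda)=\lambda-\frac{\mathbb EL}k=1-\frac{\mathbb EI}k,\qquad \bar\delta(\lambda)=\frac{\min\{\mathbb EL,\mathbb EI\}}k.\tag{5}$$

For $\lambda\ne1$, define $\theta\ne0$ by $\lambda=\theta/(e^\theta-1)$. Then $\mathbb Ee^{\theta X}=1$, so in stationarity $\mathbb Ee^{\theta Q_i}=\mathbb Ee^{\theta(Q_{i-1}+X_i)}$. The two exponents differ only when $I_i>0$ or $L_i>0$, which gives
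$$\mathbb E[1-e^{-\theta I}]=e^{\theta w}\,\mathbb E[e^{\theta L}-1].\tag{6}$$

Since $1-e^{-y}\le y\le e^y-1$, equation (6) implies $\theta\,\mathbb EI\ge\theta e^{\theta w}\mathbb EL$. Together with (5), for either sign of $\theta$, this gives
$$\bar\delta(\lambda)\le\frac{|1-\lambda|}{e^{|\theta|w}-1}.$$
Also $|\theta|\ge|\ln\lambda|$, because $1/\lambda=\int_0^1e^{\theta v}dv$. For $x\ne0$, the left side of (3) is therefore at most
$$\frac{2w\sinh(|x|/(2w))}{e^{|x|}-1}\le\frac{2\sinh(|x|/2)}{e^{|x|}-1}=e^{-|x|/2}.$$

For (4), fix $x\ne0$ and take $\lambda=e^{x/w}$, so that $\theta w\to-2x$. Since $k\le w$, the Poisson moment generating function gives $\mathbb Ee^{|X|/\sqrt w}=O(1)$. Hence
$$\mathbb E\big[X^2e^{|\theta X|};\,|X|>w^{3/4}\big]=o(1).$$
Use $I,L\le|X|$ and $|e^y-1-y|\le y^2e^{|y|}$, and split according to whether $|X|\le w^{3/4}$. This yields
$$\frac{\mathbb E[1-e^{-\theta I}]}{\theta}=(1+o(1))\mathbb EI+o(1/w),\qquad \frac{\mathbb E[e^{\theta L}-1]}{\theta}=(1+o(1))\mathbb EL+o(1/w).$$

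Put $\hat I=w\,\mathbb EI/k$ and $\hat L=w\,\mathbb EL/k$. By (6), $\hat I=(e^{-2x}+o(1))\hat L+o(1)$. By (5), $\hat L-\hat I\to x$. Solving gives $\min\{\hat I,\hat L\}\to\varphi(x)$.

Both (3) and (4) extend to $x=0$, because $\bar\delta$ is 1-Lipschitz by (1). ∎

### B. The Staged Scheme

The proof of Theorem 2 compares a code at time $t$ with an assignment problem of load $t^2$. We therefore seek a code whose usable load grows quadratically. To obtain it, we mask range strands with blocks of other files, chosen so that the blocks are decoded one after another.

**Lemma 4.** For every $a\ge2$, $k\ge1$ and $s>1$,
$$\liminf_{m\to\infty}g_{\rm avg}(\mathcal R_a)\ge\frac1{Z^2}\left(\int_0^s\frac{\bar\delta(t^2)}t\,dt-\frac{(s-1)^3(s+3)}{12}\right),$$
where $Z=(1+s^2+\bar\delta(s^2))/2$.

*Proof.* Let $\eta(\lambda)=\lambda-\bar\rho(\lambda)$. This function is convex, vanishes at zero, and is positive elsewhere by (5). It is therefore strictly increasing. Fix an integer $J$ and $0<\varepsilon<1$, and put
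$$t_j=\frac{js}J,\qquad \kappa_j=\eta(t_j^2)-\eta(t_{j-1}t_j)>0\quad(1\le j\le J).$$

**The design.** Divide the cycle into arcs $B_0,\dots,B_J$ such that $|B_j|/|B_0|\to(1-\varepsilon)\kappa_j$ as $m\to\infty$. Let $K_0=k|B_0|$, and close $B_0$ into a cycle of its own. A read of *class* $j\in[J]$ has type $W\cup B_j$, where $W$ is a uniform cyclic range of $a$ files in $B_0$. Each class has rate $K_0s/J$. Add global reads at rate $\varepsilon K_0$.

At time $t$, the $B_0$-parts of the reads of classes $1,\dots,j$ form a sample of load $t_jt$ for the ranges of $B_0$.

**Decoding the blocks.** We claim that, with probability tending to one, each $B_j$ with $j\ge1$ is recovered by time $t_j$. Consider the reads up to that time. Let $N$ be the number of class $j$. Let $M$ and $M'$ be the ranks of the $B_0$-parts of classes at most $j$ and at most $j-1$, respectively.

Consider the linear combinations of class-$j$ reads whose $B_0$-part lies in the span of the $B_0$-parts of the earlier classes. Their coefficient vectors form a space of dimension $N-M+M'$. By Lemma 1(3) and Lemma 3,
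$$\frac{N-M+M'}{K_0}\longrightarrow(t_j-t_{j-1})t_j-\bar\rho(t_j^2)+\bar\rho(t_{j-1}t_j)=\kappa_j$$
in probability. So this dimension exceeds $k|B_j|$ with probability tending to one.

A basis of the coefficient space can be chosen using only the $B_0$-parts. The $B_j$-parts consist of other indeterminates, so the $B_j$-parts of these combinations then span $U_{B_j}$. Once $B_1,\dots,B_{j-1}$ are recovered, the $B_0$-parts of the earlier classes are known and can be subtracted. The claim follows by induction on $j$.

**The expectation.** Every $\tau_F$ is at most the time of the $K$-th global read, whose second moment stays bounded as $m\to\infty$. Thus failure of the claim contributes $o(1)$ to each $\mathbb E\tau_F$. The boundedly many ranges that meet two arcs contribute $o(1)$ to the average.

A range inside $B_j$, $j\ge1$, has $\mathbb E\tau_F\le t_j+o(1)$. For a range inside $B_0$, classes $1,\dots,j$ are unmasked from time $t_j$ onward. Integrating (1) over the successive stages gives
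$$\mathbb E\tau_F\le t_1+\sum_{j=1}^{J-1}\frac{\bar\rho(t_jt_{j+1})-\bar\rho(t_j^2)}{t_j}+\frac{1-\bar\rho(s^2)}s+o(1).$$

Weight these bounds by $|B_j|/m$ and multiply by the total rate $(s+\varepsilon)K_0$. Let $m\to\infty$, then $\varepsilon\to0$, and then $J\to\infty$. In this limit,
$$\frac K{K_0}\to1+\int_0^st\,\eta'(t^2)\,dt=1+\frac{\eta(s^2)}2=Z.$$
By Lemma 2, $\liminf_m g_{\rm avg}\ge1-sA/Z^2$, where
$$A=\int_0^s\bar\rho'(t^2)\,dt+\frac{\bar\delta(s^2)}s+\int_0^st^2\eta'(t^2)\,dt.$$

Substitute $\bar\rho'=1-\eta'$ and $\eta(t^2)=(t^2-1)_++\bar\delta(t^2)$, and integrate by parts. The boundary term at zero vanishes because $\eta(t^2)\le t^2$. We obtain
$$A=\frac{s^3+2}3+\frac{s+s^{-1}}2\,\bar\delta(s^2)-\frac12\int_0^s(1+t^{-2})\,\bar\delta(t^2)\,dt.$$
Therefore
$$Z^2-sA=\frac s2\int_0^s(1+t^{-2})\,\bar\delta(t^2)\,dt+\frac{\bar\delta(s^2)^2}4-\frac{(s-1)^3(s+3)}{12}.$$
The lemma follows from $s>1$ and $1+t^{-2}\ge2/t$. ∎

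*Proof of Theorem 3.* Expanding in a geometric series gives
$$\int_{\mathbb R}\varphi(x)\,dx=2\sum_{j\ge1}\frac1{4j^2}=\frac{\pi^2}{12}.$$

Since $\delta(s^2)/s^2\le\min\{1,s^{-2}\}$, we may let $m\to\infty$ inside the integral defining $\Delta$. Theorem 2 and the substitution $s^2=e^{x/w}$ give
$$w^2\limsup_{m\to\infty}g_{\rm avg}\le\frac12\int_{\mathbb R}w\,\bar\delta(e^{x/w})\,e^{-x/(2w)}\,dx.$$
By (3), (4) and dominated convergence, the right side tends to $\pi^2/24$.

For the other direction, take $s=1+w^{-3/4}$ in Lemma 4. Then $(s-1)^3=o(w^{-2})$, and $Z\to1$ because $\bar\delta(s^2)\le\bar\delta(1)\to0$. Moreover,
$$w^2\int_0^s\frac{\bar\delta(t^2)}t\,dt=\frac12\int_{-\infty}^{2w\ln s}w\,\bar\delta(e^{x/w})\,dx.$$
Since $w\ln s\to\infty$, Fatou's lemma shows that the lower limit of this expression is at least $\pi^2/24$.

Finally, $g_{\max}\le g_{\rm avg}$, and Corollary 1 with (4) gives $\liminf_m g_{\max}\ge\bar\delta(1)^2=(1+o(1))/(4w^2)$. ∎

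## VI. Random Access Expectation for Boxes and Arbitrary Sets

### A. Boxes

We use two published results.

**Minimax matching** ([15], [16]; in this form, [17, Theorem 1.1]). Let $p_2=3/4$, and $p_d=1/d$ for $d\ge3$. There is a constant $C_d$ such that the following holds for $u\ge2$ independent uniform points in $[0,1]^d$. With probability at least $1-C_d/u$, their empirical measure can be coupled with Lebesgue measure so that no mass moves farther than $C_d(\ln u)^{p_d}u^{-1/d}$.

**Up-right matching** ([18], [19]). Draw two independent sets of $u$ independent uniform points in $[0,1]^2$. Match as many points of the first set as possible to distinct points of the second set lying to their upper right. For an absolute constant $c_0>0$ and all large $u$, the expected number of unmatched points of the first set is at least $c_0\sqrt u\,(\ln u)^{3/4}$.

**Theorem 4.** Fix $d\ge2$. Let $\beta=2/3$ if $d=2$, and $\beta=1$ otherwise. There are $c,C>0$, depending only on $d$, such that for all $b\ge2$ and $k\ge1$ with $a=b^d$ and $ak\ge C$,
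$$e^{-C(ak)^\beta}\le\liminf_{m\to\infty}g_{\max}(\mathcal B_{d,b})\le\limsup_{m\to\infty}g_{\rm avg}(\mathcal B_{d,b})\le e^{-c(ak)^\beta}.$$

*Proof.* By Corollary 1, it suffices to prove bounds of this form for $\delta_1$.

Represent the tokens by a Poisson process of intensity $k$ on the torus $\mathbb R^d/h\mathbb Z^d$, with the maximum norm. A point $x$ stands for the box $\{i:\|i-x\|<b/2\}$. File $i$ owns the unit cell centered at $i$. A point may be placed in any file whose cell is at distance less than $(b-1)/2$ from it. Conversely, the whole cell of the file in which it is placed lies within distance $b$ of it.

For an integer $\ell$, put $u=k\ell^d$. Cover all but $o(m)$ cells by disjoint cubic tiles of side $\ell$.

**Upper bound.** In each tile, add or delete points to obtain exactly $u$ independent uniform points. The expected number of changes is at most $\sqrt u$. Suppose that
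$$C_d(\ln u)^{p_d}k^{-1/d}<(b-1)/2.\tag{7}$$
After rescaling, the minimax coupling is then a fractional assignment that fills every file of the tile. By integrality of bipartite flows, there is also an integral one. Hence
$$\limsup_m\delta_1\le u^{-1/2}+C_d/u.$$

Since $b-1\ge b/2$ and $\beta=1/(dp_d)$, condition (7) holds whenever $\ln u\le c'(ak)^\beta$, for a suitable $c'>0$. Consecutive values of $\ln(k\ell^d)$ differ by at most $d\ln2$, and $\ln k=o((ak)^\beta)$. For large $ak$ we can thus choose $\ell$ with $\frac12c'(ak)^\beta\le\ln u\le c'(ak)^\beta$. This proves the upper bound.

**Lower bound for $d\ge3$.** A given file belongs to no token with probability $e^{-ak}$. Thus $\delta_1\ge e^{-ak}$.

**Lower bound for $d=2$.** A *staircase* in a tile is a finite union of upper-right quadrants of that tile. Write $N(S)$ for the number of points in a staircase $S$, and $|S|$ for its area.

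By the defect form of Hall's theorem, the number of unmatched points in an up-right matching is at most the largest difference between the counts of the two sets over staircases. Apply the triangle inequality, and then pass to a Poisson number of points. In each tile we obtain
$$\mathbb E\sup_S\big|N(S)-k|S|\big|\ge\frac{c_0}2\sqrt u\,(\ln u)^{3/4}-\sqrt u.\tag{8}$$

Fix a largest assignment on the whole torus. For a tile $P$, let $Y_P$ count its unplaced points together with the empty places in its files. Then $\sum_P\mathbb EY_P\le2\delta_1K$.

Assume $\ell\ge b$, and let $S$ be a staircase in $P$. Its boundary is a closed curve of length at most $4\ell$. The set $D$ of points within distance $b$ of this curve therefore has area at most $45\ell b$.

Points of $S$ are placed only in files whose cells lie in $S\cup D$, so $N(S)\le k|S|+k|D|+Y_P$. Files whose cells meet $S\setminus D$ lie in $P$ and receive points only from $S$, so $k|S|-k|D|\le N(S)+Y_P$. Since $k\ell b=\sqrt{u\,ak}$, inequality (8) gives
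$$\mathbb EY_P\ge\sqrt u\Big(\frac{c_0}2(\ln u)^{3/4}-1-45\sqrt{ak}\Big).$$

Choose the least $\ell$ with $\ln u\ge C'(ak)^{2/3}$, where $C'$ is a large absolute constant. Then $\ell\ge b$, $\ln u\le C'(ak)^{2/3}+\ln4$, and $\mathbb EY_P\ge2\sqrt u$. Summing over the $(1-o(1))K/u$ tiles gives $\liminf_m\delta_1\ge u^{-1/2}$, as required. ∎

### B. Arbitrary Sets

We now return to the request family of [1].

**Theorem 5.** For all $a\ge2$ and $k\ge1$, with $c_a=a-1-\ln a$,
$$\frac{e^{-kc_a}}{12a^2k^{5/2}}\le\liminf_{m\to\infty}g_{\max}(\mathcal A_a)\le\limsup_{m\to\infty}g_{\rm avg}(\mathcal A_a)\le15\,e^{-kc_a}.$$

*Proof.* **Lower bound.** Take $\lambda=1+1/(ak)$. The number of tokens containing a given file is Poisson with mean $ak+1$. If this number equals $k-1$, the file has an empty place. Using $k!\le e\sqrt k\,(k/e)^k$,
$$\delta(\lambda)\ge\frac1k\,e^{-ak-1}\frac{(ak)^{k-1}}{(k-1)!}\ge\frac{e^{-2-kc_a}}{ak^{3/2}}.$$
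Theorem 1 gives $g_{\max}\ge\delta(\lambda)/(ak+1)-o(1)$. The bound follows from $ak+1\le\frac32ak$ and $\frac32e^2<12$.

**Upper bound.** By Theorem 2 and $2e^2<15$, it suffices to show that $\limsup_m\delta_1\le\sigma:=e^{2-kc_a}$. We may assume $\sigma<1$. We may also draw exactly $K$ tokens, since this changes $\delta_1$ by at most $K^{-1/2}$.

Let $N(S)$ count the tokens contained in $S\subseteq[m]$. By Hall's theorem, the number of unplaced tokens is $\max_S(N(S)-k|S|)$. If $|S|=xm$ with $0<x<1$, then $N(S)$ is binomial with success probability at most $x^a$. The Chernoff and union bounds give
$$\Pr\big[N(S)\ge k|S|\text{ for some }S\text{ of size }xm\big]\le e^{m(H(x)-kD(x\|x^a))},\tag{9}$$
where $H$ and $D$ are the binary entropy and divergence in nats.

Put $y=-\ln x$ and $z=-\ln(1-x)$. Since $e^{vy}-1\ge v(e^y-1)$ for $v\ge1$,
$$\ln\frac{1-x^a}{1-x}=\int_1^a\frac{y\,dv}{e^{vy}-1}\le\frac{xy\ln a}{1-x}.$$
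Therefore
$$D(x\|x^a)=(a-1)xy-(1-x)\ln\frac{1-x^a}{1-x}\ge c_axy.$$
Also $1-x\le y$ and $z\le x(1+z)$, so $H(x)=xy+(1-x)z\le xy(2+z)$. The exponent in (9) is thus at most $mxy(2+z-kc_a)$, which is negative for $x<1-\sigma$.

Fix a small $\varepsilon>0$. With probability tending to one, $N(S)<k|S|$ for all $S$ with $\varepsilon\le|S|/m\le1-\sigma-\varepsilon$. On this event, a smaller set has $N(S)\le k\lceil\varepsilon m\rceil$, because it lies in a set of size $\lceil\varepsilon m\rceil$. A larger set has $N(S)-k|S|\le(\sigma+\varepsilon)K$. Letting $\varepsilon\to0$ finishes the proof. ∎

## VII. Comparisons and Evaluations

Overlap between requests reduces the gain. Suppose that the requests are disjoint blocks of $a$ files partitioning $[m]$. If $Y$ is Poisson with mean $ak$, then
$$\delta_1=\frac{\mathbb E(ak-Y)_+}{ak}=\Pr[Y=ak].$$
For many files, Corollary 1 gives a gain of at least $(1-o(1))/(2\pi ak)$. Allowing the same blocks to start anywhere lowers the gain to order $(ak)^{-2}$. In particular, the converse parts of Theorems 3–5 cannot be obtained by grouping the files into disjoint requests and applying a single-file bound.

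The effect is already visible for two large files. Out of $mk$ reads, the best codes save $\Theta(m/k)$ when the two files must be adjacent. They save only $m\,e^{-(1-\ln2)k+O(\ln k)}$ when any pair can be requested.

The overlapping PMDS scheme attains the optimal order of the gain for ranges, the optimal order of its logarithm for boxes, and the exact exponent for arbitrary sets. The staged scheme raises the guaranteed constant for ranges from $1/4$ to the optimal $\pi^2/24\approx0.411$, but only on average, because its late blocks are slower than the other files. If the encoder may apply a uniformly random rotation of the file labels that is known to the reader, then every range attains this average, with the expectation also taken over the rotation.

## VIII. Conclusion and Future Work

For linear codes of unrestricted length and field size, the gain over decoding the whole pool is controlled by a random assignment problem on the requests. With many files, it decays polynomially for ranges, as a stretched exponential for squares, and exponentially for higher-dimensional cubes and arbitrary sets.

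Three questions remain open. For a fixed code and the worst range, we have located the constant only between $1/4$ and $\pi^2/24$. At a fixed positive rate our converses remain valid, but they ignore the cost of repeated reads, and we have not determined the gain over an MDS code of the same rate. Finally, Lemma 1 uses linearity over the strand alphabet, so our converses do not cover array codes or nonlinear codes.
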